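\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}

\title{A Sharp Consensus Threshold for Recognizing Unseen Classes with Distributed Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much mixing distributed stochastic gradient descent needs for an agent to recognize classes that are absent from its own data. Let $A_k$ and $B_k$ be the partial sums of regular sequences of gradient step-sizes and consensus gains. For neural nets with one sigmoid hidden layer and the cross-entropy loss, the exact condition is $B_k/\log^2A_k\to\infty$. When it holds, on almost every run that reaches the late phase of training, each agent eventually classifies the pooled training set correctly, however the data are split. When it fails, there are data sets on which agents that start from a common perfect classifier forget nearly all of the unseen class, although every local loss tends to zero. Both results follow from a general theorem: the algorithm approaches the optimality conditions of a graph-regularized multi-task maximum-margin problem. In this problem the output layers become coupled at $B_k\asymp\log\log A_k$, but the hidden layers only at $B_k\asymp\log^2A_k$.
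\end{abstract}

\section{Introduction}

Devices that learn together without a server rarely hold similar data. In the extreme case each device sees a single class, and can learn about the others only from the weights of its neighbors. George, Yang, Bai and Gurram~\cite{George} tested this case. They trained ten sigmoid nets on a ring, one handwritten digit per agent, using stochastic gradient descent (SGD) with step-size $\alpha_k$ and a vanishing consensus gain $\beta_k$. Every agent learned all ten digits, about as well as a centrally trained net, and the authors suggested a connection with federated multi-task learning. Their theorem gives consensus and a vanishing average gradient for globally Lipschitz objectives. It does not identify the classifier that is learned, and the risk of their neural net is not globally Lipschitz. We ask which problem the algorithm solves on such a net, and how small $\beta_k$ can be before the transfer of classes breaks down.

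Recursions with two vanishing gains come from distributed estimation~\cite{Kar}. Their non-convex theory concerns critical points and local minima~\cite{George,Swenson} and assumes $\alpha_k/\beta_k\to0$. A net that fits its training set under the cross-entropy loss behaves differently, because its weights diverge.

For centralized training, this divergence is described by margin maximization. Results are available for linear classifiers~\cite{Soudry}, homogeneous nets~\cite{LyuLi,JiTel}, SGD on nonsmooth homogeneous nets~\cite{Schechtman}, and nearly homogeneous nets~\cite{Cai}. Kunin et al.~\cite{Kunin} found that when parameters scale at different rates, only some of them enter the implicit norm. This asymmetry also appears below.

For distributed training, \cite{Taheri} bounds the risk of decentralized gradient descent on linearly separable data, and \cite{Deng} shows that local SGD fits wide nets. The closest result is that of Zhu, Vardhan and Mazumdar~\cite{Zhu}, who prove that gradient descent with local steps finds the centralized maximum-margin \emph{linear} classifier. Graph-regularized multi-task learning appears as an explicit objective in~\cite{Evgeniou}, and \cite{Wang} solves such objectives by tuning averaging weights. To our knowledge, earlier work gives neither the implicit objective created by a vanishing gain nor a threshold for sharing a trained hidden layer.

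This paper has three main results.
\begin{enumerate}
\item For a class of models that includes the net of~\cite{George} and smooth homogeneous nets of any depth, we identify the implicit multi-task problem of distributed SGD and compute its weights from the gains.
\item For sigmoid nets, we prove a necessary and sufficient condition on the gains for every agent to recognize the pooled data. If $\alpha_k\sim ak^{-\delta_2}$ with $\delta_2<1$, it reads $k\beta_k/\log k\to\infty$.
\item We characterize the late phase of training in which these results apply. We also prove that it is reached from pretrained models of any width, and from random initialization of wide nets.
\end{enumerate}

\subsection{Notation}

All norms are Euclidean. The communication graph has $n\ge2$ nodes and Laplacian $\mathcal L$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. A bold vector $\by$ stacks one vector $y_i$ per agent, and $\bL=\mathcal L\otimes I$. We write $\bar\by$ for the stack of $n$ copies of the average of the $y_i$, and $\tilde\by=\by-\bar\by$. Finally,
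\[
\sigma(t)=\frac1{1+e^{-t}},\qquad \ell(t)=\log(1+e^{-t}),\qquad \phi(t)=-\ell'(t)=\frac1{1+e^t}.
\]

\section{Distributed Classification}

A model has parameters $w=(v,\theta)$. Agent $i$ holds a finite set $S_i$ of \emph{margins} $q_s(w)$ with weights $\pi_s>0$, and $S$ is the disjoint union of the $S_i$. The local and pooled risks are
\[
f_i(w)=\sum_{s\in S_i}\pi_s\,\ell(q_s(w)),\qquad f(w)=\sum_{i=1}^nf_i(w).
\]
A model \emph{classifies the pooled data} if $q_s(w)>0$ for all $s\in S$.

Our main example is the \emph{sigmoid net} with $H$ hidden units. Its score for class $c$ is
\begin{equation}\label{net}
o_c(x;w)=v_{c0}+\sum_{j=1}^Hv_{cj}\,\sigma\big(\theta_j^\top(1,x)\big).
\end{equation}
Each sample $x$ and class $c$ give one margin $\pm o_c(x;w)$, with the plus sign when $x$ belongs to $c$. Then $f_i$ is the cross-entropy of the outputs $\sigma(o_c)$, as in~\cite{George}. For two classes we use a single output.

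\section{The Algorithm and Its Rescaling}

For $s\in S_i$, write $q_s(\bw)=q_s(w_i)$, so that each margin is evaluated by its owner. The algorithm of~\cite{George}, with sampled or mini-batch gradients, is
\begin{equation}\label{alg}
\bw_{k+1}=\bw_k-\beta_k\bL\bw_k-\alpha_k\bg_k,\qquad
\bg_k=-\sum_{s\in S}\pi_s\xi_s(k)\,\phi(q_s(\bw_k))\,\nabla q_s(\bw_k).
\end{equation}
Here $\xi_s(k)$ are random sampling weights, and $\cF_k$ denotes the history before they are drawn.

\subsection{Assumptions}

The following assumptions hold throughout.

\begin{assumption}\label{a:model}
There is $D\ge1$ such that $q_s(tv,\theta)=t^Dq_s(v,\theta)$ for all $t>0$. For each $R$, the gradient $\nabla q_s$ is bounded and Lipschitz on $\{(v,\theta):\|v\|\le R\}$. The block $\theta$ may be absent.
\end{assumption}

The net \eqref{net} satisfies this with $D=1$. With $\theta$ absent, it covers linear classifiers and bias-free deep nets with squared-ReLU activations.

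\begin{assumption}
The graph is undirected and connected.
\end{assumption}

\begin{assumption}
There is a constant $\bar\xi$ with $0\le\xi_s(k)\le\bar\xi$, and $\E[\xi_s(k)\mid\cF_k]=1$.
\end{assumption}

Call a sequence \emph{regular} if, for large $k$, it is given by a formula built from $k$ and real constants by arithmetic operations, $\exp$ and $\log$.

\begin{assumption}\label{a:gains}
The gains are positive and regular. Moreover, $\alpha_k\sim ak^{-\delta_2}$ with $a>0$ and $0\le\delta_2\le1$, and $\beta_k=O(k^{-\delta_1})$ for some $\delta_1>0$.
\end{assumption}

This includes the gains in both the theory and the experiments of~\cite{George}, as well as constant step-sizes. No relation between $\alpha_k$ and $\beta_k$ is imposed.

\subsection{Rescaled Dynamics}

Let $A_k=\sum_{l<k}\alpha_l$ and $B_k=\sum_{l<k}\beta_l$. Put $\tau_k=(1-\delta_2)\log(k+3)$ if $\delta_2<1$, and $\tau_k=\log\log(k+3)$ if $\delta_2=1$. Thus $\tau_k=\log A_k+O(1)$. Define
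\[
\rho_k=\tau_k^{1/D},\quad h_k=1-\frac{\rho_k}{\rho_{k+1}},\quad
\eta_k=\rho_k(\rho_{k+1}-\rho_k),\quad
\mu_k=\frac{\alpha_k}{\eta_k},\quad \chi_k=\frac{\beta_k}{\eta_k},\quad \kappa_k=\rho_k^2\chi_k .
\]
Lemma~\ref{l:scales} in the Appendix shows that $\sum_kh_k=\infty$, and that $\kappa_k$ and $\chi_k$ converge in $[0,\infty]$ to
\begin{equation}\label{limits}
\kappa=\lim_{k\to\infty}\frac{D\,B_k}{\log\log A_k},\qquad
\chi=\lim_{k\to\infty}\frac{2B_k}{(\log A_k)^{2/D}}.
\end{equation}
Set $\bu_k=\bv_k/\rho_k$ and $\bz_k=(\bu_k,\bt_k)$. For $\bz=(\bu,\bt)$, let
\begin{equation}\label{Phi}
\Phi_k(\bz)=\frac12\|\bu\|^2+\frac{\kappa_k}2\bu^\top\bL\bu+\frac{\chi_k}2\bt^\top\bL\bt+P_k(\bz),\qquad
P_k(\bz)=\mu_k\sum_s\pi_s\,\ell(\tau_kq_s(\bz)).
\end{equation}
The last three terms of $\Phi_k$ equal $\mu_k$ times the penalty function $V$ used in~\cite{George}; see also~\cite{Zeng}. The first term accounts for the growth of the weights. Write
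\[
U_k=\Phi_k(\bz_k),\quad G_k=\|\nabla\Phi_k(\bz_k)\|,\quad
\nu_s(k)=\mu_k\tau_k\pi_s\,\phi(\tau_kq_s(\bz_k)),\quad M_k=\sum_s\nu_s(k).
\]
Then
\begin{equation}\label{grad}
\nabla\Phi_k(\bz_k)=\big(\bu_k+\kappa_k\bL\bu_k,\ \chi_k\bL\bt_k\big)-\sum_s\nu_s(k)\nabla q_s(\bz_k).
\end{equation}
Homogeneity gives $q_s(\bw_k)=\tau_kq_s(\bz_k)$. It also multiplies the two blocks of $\nabla q_s$ by $\tau_k/\rho_k$ and $\tau_k$ when passing from $\bz_k$ to $\bw_k$. Hence \eqref{alg} is exactly
\begin{equation}\label{resc}
\bu_{k+1}=\bu_k-h_k\big(\nabla_u\Phi_k(\bz_k)+\bm\zeta_k^u\big),\qquad
\bt_{k+1}=\bt_k-\eta_k\big(\nabla_\theta\Phi_k(\bz_k)+\bm\zeta_k^\theta\big),
\end{equation}
where $\bm\zeta_k=\sum_s(1-\xi_s(k))\nu_s(k)\nabla q_s(\bz_k)$ has conditional mean zero. Since $\eta_k\sim\rho_k^2h_k$, the block $\theta$ moves on a faster clock than $u$. This is why there are two thresholds in \eqref{limits}.

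\section{Convergence Analysis}

SGD need not fit the data of a non-convex problem. As in the centralized theory~\cite{LyuLi,Schechtman}, we therefore study the runs that reach a late phase of training. Here this is the event
\[
\cT=\Big\{\liminf_{k\to\infty}U_k<\infty\Big\}.
\]
Theorem~\ref{t:pot} shows that this phase is stable. Theorem~\ref{t:kkt} identifies the implicit problem, and Theorem~\ref{t:entry} describes when $\cT$ occurs.

\begin{theorem}\label{t:pot}
(a) Almost surely (a.s.) on $\cT$, $U_k$ has a finite limit $U_\infty$ and $\sum_kh_kG_k^2<\infty$.

(b) For all $r>0$ and $\epsilon\in(0,1)$, there is $K$ such that
\[
\PP\Big(U_k\le r\text{ for some }k\ge K,\ \text{ and }\ \limsup_kU_k>\frac{r+1}\epsilon\Big)\le\epsilon .
\]
The index $K$ depends on the margin functions only through $D$ and the bounds in Assumption~\ref{a:model}. It does not depend on the dimension or the initial condition.
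\end{theorem}
\begin{proof}See Appendix B.\end{proof}

On $\cT$, choose $\epsilon_k\downarrow0$ with $\sum_kh_kG_k^2/\epsilon_k^2<\infty$, and let $\cN=\{k:G_k>\epsilon_k\}$. Then
\begin{equation}\label{exc}
\sum_{k\in\cN}h_k<\infty=\sum_kh_k,\qquad G_k\to0\ \text{ along }k\notin\cN .
\end{equation}
If $\delta_2<1$, then $h_k\asymp1/(k\log k)$, and Kronecker's lemma shows that the exceptional set $\cN$ has logarithmic density zero.

Consider the multi-task maximum-margin problem
\begin{equation}\label{prob}
\min_{\bu,\bt}\ \frac12\|\bu\|^2+\frac\kappa2\bu^\top\bL\bu+\frac\chi2\bt^\top\bL\bt
\quad\text{subject to}\quad q_s(u_i,\theta_i)\ge1\quad(s\in S_i,\ 1\le i\le n).
\end{equation}
An infinite weight stands for the constraint $\bL\bu=0$ or $\bL\bt=0$. In particular, $\kappa=\chi=\infty$ gives the centralized problem, which depends on neither the graph nor the split of the data. Apart from feasibility, the Karush--Kuhn--Tucker (KKT) conditions ask for $\nu_s\ge0$ with
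\begin{equation}\label{kkt}
u_i+\kappa(\bL\bu)_i=\sum_{s\in S_i}\nu_s\nabla_uq_s(u_i,\theta_i),\qquad
\chi(\bL\bt)_i=\sum_{s\in S_i}\nu_s\nabla_\theta q_s(u_i,\theta_i),\qquad
\nu_s(q_s-1)=0 .
\end{equation}
When a weight is infinite, the corresponding $n$ equations are replaced by their sum, in which the Laplacian terms cancel.

\begin{theorem}\label{t:kkt}
The following hold a.s.\ on $\cT$.
\begin{enumerate}
\item[(a)] The sequence $\bu_k$ is bounded, and the violations of the constraints of \eqref{prob} at $\bz_k$ tend to zero.
\item[(b)] Along $k\notin\cN$, the multipliers $\nu_s(k)$ are bounded and the residuals of \eqref{kkt} at $(\bz_k,\nu(k))$ tend to zero.
\item[(c)] If $\chi=\infty$, or if $\theta$ is absent and $\kappa=\infty$, then $f(w_i(k))\le A_k^{-1+o(1)}$ for every agent $i$. In particular, every agent classifies the pooled data for all large $k$.
\item[(d)] If $\theta$ is absent, every limit point of the full sequence $\bu_k$ is a KKT point of \eqref{prob}.
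\end{enumerate}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

Part (b) is stated with residuals because $\bt_k$ may be unbounded.

\begin{theorem}\label{t:entry}
(a) If $\chi>0$, then up to a null set $\cT$ is the event that
\begin{equation}\label{late}
\|\bv_k\|\to\infty,\qquad \liminf_k\frac{\min_sq_s(\bw_k)}{\|\bv_k\|^D}>0,\qquad \frac{\|\tilde\bv_k\|}{\|\bv_k\|}\to0 .
\end{equation}
If $\alpha_k=O(\beta_k)$, the third condition follows from the first two.

(b) Suppose $q_s(v^0,\theta^0)\ge1$ for all $s\in S$, and all agents start at $(tv^0,\theta^0)$. For each $\epsilon\in(0,1)$ and all large $t$, with probability at least $1-\epsilon$ the event $\cT$ occurs and $U_\infty\le(8n\|v^0\|^2+2)/\epsilon$.

(c) For linear classifiers on linearly separable pooled data, $\PP(\cT)=1$ from every initial condition.

(d) Fix a data set in which equal inputs have equal labels. Train the net \eqref{net} with step-size $\alpha_k/H$, starting from $v=0$ and a common $\theta$ with independent standard Gaussian entries. Then $\PP(\cT)\to1$ as $H\to\infty$.
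\end{theorem}
\begin{proof}See Appendix D.\end{proof}

For the gains of~\cite{George}, part (a) says that $\cT$ only requires growing weights and a positive normalized margin of each agent on its \emph{own} data. This is the distributed form of the hypothesis in~\cite{Schechtman}.

\begin{corollary}\label{c:lin}
For linear classifiers on separable data, $\bu_k$ converges a.s., from every initial condition, to the unique solution of \eqref{prob}.
\end{corollary}
\begin{proof}
The problem is strongly convex, so it has one KKT point. Apply Theorems~\ref{t:entry}(c) and~\ref{t:kkt}(d).
\end{proof}

For $\delta_2<1$ and $\beta_k\sim b/(k\log k)$ we have $\kappa=b$. The limit is then the hard-margin form of the graph-regularized support vector machine of~\cite{Evgeniou}, although no regularizer was specified.

\section{Application to Learning with One Class per Agent}

We now specialize to the sigmoid net, so $D=1$. For $\delta_2<1$ and $\beta_k\sim b(\log k)^p/k$, Theorem~\ref{t:kkt} gives five regimes.
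\begin{center}
\begin{tabular}{c|c|c|l|l}
 & $\kappa$ & $\chi$ & Output layers in \eqref{prob} & Hidden layers in \eqref{prob}\\\hline
$p<-1$ & $0$ & $0$ & uncoupled & uncoupled\\
$p=-1$ & $b$ & $0$ & graph-regularized & uncoupled\\
$-1<p<1$ & $\infty$ & $0$ & shared & uncoupled\\
$p=1$ & $\infty$ & $b/(1-\delta_2)^2$ & shared & graph-regularized\\
$p>1$ & $\infty$ & $\infty$ & shared & shared
\end{tabular}
\end{center}

Uncoupled hidden layers can be harmful to an agent with one class. All of its samples push the bias of a given unit in the same direction, so every unit that matters saturates and becomes a threshold unit. Threshold units separate fewer data sets than sigmoid units~\cite{Sontag}, and the next theorem turns this loss into classification errors.

Consider two classes. Suppose each agent holds either all positive samples or all negative samples, and both kinds of agents occur. Suppose the data contain $N$ disjoint pairs $(x_l^+,x_l^-)$ of opposite labels such that no hyperplane meets more than $J$ of the segments $[x_l^-,x_l^+]$. Call iteration $k$ \emph{forgetful} if, for each class, some agent holding that class misclassifies at least $N-JH$ samples of the other class.

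\begin{theorem}\label{t:forget}
(a) If $\chi=0$, then a.s.\ on $\cT$ all large $k\notin\cN$ are forgetful.

(b) Let $\chi<\infty$, and let every input have first coordinate at least $1$. For each $R$ there is $Q_0$ such that, if all inputs are multiplied by $Q\ge Q_0$, the same conclusion holds a.s.\ on $\cT\cap\{U_\infty\le R\}$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

Our main result combines the two sides.

\begin{theorem}\label{t:main}
Fix the graph and the gains, and consider the condition
\begin{equation}\label{threshold}
\frac{\sum_{l<k}\beta_l}{\big(\log\sum_{l<k}\alpha_l\big)^2}\longrightarrow\infty .
\end{equation}

(a) Suppose \eqref{threshold} holds. For every sigmoid net, data set and split of the data, a.s.\ on $\cT$ every agent classifies the pooled data for all large $k$.

(b) Suppose \eqref{threshold} fails, and let $H\ge2$, $N>2H$ and $\epsilon\in(0,1)$. There are two classes of $N$ points in the plane, a split with one class per agent, and a common initial net of width $H$ that classifies the pooled data, with the following property. With probability at least $1-\epsilon$, the event $\cT$ occurs, and at all large $k\notin\cN$ an agent of each class misclassifies at least $N-2H$ of the $N$ samples of the other class.
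\end{theorem}
\begin{proof}See Appendix F.\end{proof}

The experiments in~\cite{George} use $\alpha_k\asymp1/k$ and $\beta_k\asymp k^{-1/3}$, which satisfy \eqref{threshold}. On $\cT$, their random split and their class-specific split therefore both lead to the centralized KKT conditions.

\begin{remark}
The usual diagnostics can miss the failure. Take $\delta_2<1$ and $\beta_k\sim b/k$, so that $\kappa=\infty$ and $\chi=0$. On $\cT$, all local losses and gradients vanish. Also $\|\tilde\bw_k\|/\|\bw_k\|\to0$, because $\bw_k^\top\bL\bw_k\le2U_k\rho_k^2/\kappa_k$ and $\|\bv_k\|\asymp\rho_k$. Yet Theorem~\ref{t:main}(b) applies. If the hidden layer were frozen at its initial value, Corollary~\ref{c:lin} would make every agent classify the pooled data. The forgetting is thus caused by training the hidden layer.
\end{remark}

\section{Conclusion}

In the late phase of training, distributed SGD approaches the KKT conditions of a multi-task maximum-margin problem whose weights are determined by the gains. For sigmoid nets, the output layers are shared once the accumulated consensus gain dominates $\log\log A_k$. Recognition of unseen classes is guaranteed exactly when it dominates $\log^2A_k$. These results are asymptotic and concern the training data. The analysis does not cover nonsmooth activations, several trained sigmoid layers, or communication in isolated bursts, and we leave those cases open.

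\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Useful Lemmas}

We use two classical results. First, every regular sequence is eventually monotone and eventually of constant sign~\cite{Hardy}. Second, suppose that nonnegative adapted sequences satisfy $\E[X_{k+1}\mid\cF_k]\le X_k-Y_k+e_k$ with $\sum_ke_k<\infty$. Then a.s.\ $X_k$ converges and $\sum_kY_k<\infty$~\cite{RS}.

We also use the elementary bounds
\begin{equation}\label{elem}
0\le\ell''(t)\le\phi(t)\le\ell(t)\le e^{-t}\quad(t\in\mathbb R),\qquad e^{-t}\le2\phi(t)\quad(t\ge0),
\end{equation}
and the following consequence of \eqref{Phi}:
\begin{equation}\label{Lap}
\|\kappa_k\bL\bu_k\|^2\le2\lambda_n\kappa_kU_k,\qquad \|\chi_k\bL\bt_k\|^2\le2\lambda_n\chi_kU_k .
\end{equation}
Put $d_k=\tau_{k+1}-\tau_k$. Call a sequence \emph{negligible} if it is absolutely summable and $o(h_k)$.

\begin{lemma}\label{l:scales}
(a) We have $h_k\sim d_k/(D\tau_k)$, $\sum_kh_k=\infty$, $\eta_k=O(k^{-1}\log k)$, and $\sum_{l<k}\eta_l\sim\rho_k^2/2$. The sequences $\kappa_k$ and $\chi_k$ converge to the limits \eqref{limits}.

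(b) We have $\mu_k\asymp e^{\tau_k}\tau_k^{1-2/D}$ and $\log(\mu_{k+1}/\mu_k)=d_k+O(h_k)$.

(c) The following sequence is negligible:
\[
e_k=(\tau_k^2\eta_k+\beta_k)\eta_k+h_k\frac{|\log\tau_k|}{\tau_k}
+\frac{(\kappa_{k+1}-\kappa_k)_+}{\kappa_k^2}+\frac{(\chi_{k+1}-\chi_k)_+}{\chi_k^2}.
\]
\end{lemma}

\begin{proof}
(a) The first four claims follow from $d_k=O(1/k)$, $h_k\sim\log(\rho_{k+1}/\rho_k)$ and $\eta_k\sim(\rho_{k+1}^2-\rho_k^2)/2$. The sequences $\kappa_k$ and $\chi_k$ are regular, so they have limits. Since $\beta_k=\chi_k\eta_k\sim\kappa_kh_k$, the Stolz--Ces\`aro theorem gives \eqref{limits}.

Next, every absolutely summable regular sequence is negligible. Indeed, its ratio to $h_k$ has a limit, which must be zero because $\sum_kh_k=\infty$.

(b) For both definitions of $\tau_k$, the ratio $\alpha_ke^{-\tau_k}/d_k$ has a positive finite limit. Hence $\log\mu_k-\tau_k-(1-2/D)\log\tau_k$ is regular and convergent. It is eventually monotone, so its increments are absolutely summable and thus negligible. The increments of $\log\tau_k$ are $O(h_k)$, and (b) follows.

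(c) Each term is regular, so it suffices to prove summability. The first term is $O(k^{-1-\delta})$ for some $\delta>0$. The second is summable by comparison with $\int^\infty t^{-2}\log t\,dt$. Let $\omega_k$ be $\kappa_k$ or $\chi_k$. If it is eventually nonincreasing, its term eventually vanishes. Otherwise it is eventually increasing. Since $\beta_k$ eventually decreases, while $\eta_{k+1}/\eta_k\to1$ and $\rho_{k+1}/\rho_k\to1$, we have $\omega_{k+1}\le2\omega_k$ for large $k$. The term is then at most $2(1/\omega_k-1/\omega_{k+1})$, which telescopes.
\end{proof}

In the next two lemmas, $C$ and $K$ are deterministic. They depend only on $R$, the graph, the gains, the $\pi_s$, $\bar\xi$, $D$ and the bounds in Assumption~\ref{a:model}.

\begin{lemma}\label{l:apriori}
For each $R$ there are $C$ and $K$ such that, if $k\ge K$ and $U_k\le R$, then
\begin{gather}
q_s(\bz_k)\ge1-C\frac{\log\tau_k}{\tau_k}\ge\frac12\quad(s\in S),\label{feas}\\
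M_k\le R\tau_k,\qquad P_k(\bz_k)\le2M_k/\tau_k,\label{MP}\\
M_k+\|\kappa_k\bL\bu_k\|+\|\chi_k\bL\bt_k\|\le C(1+G_k).\label{MG}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:scales}(b), $\ell(\tau_kq_s(\bz_k))\le R/(\pi_s\mu_k)\le C\tau_ke^{-\tau_k}$. For large $k$ this forces $q_s(\bz_k)>0$, and then \eqref{elem} gives \eqref{feas} and \eqref{MP}. Take the inner product of the first block of \eqref{grad} with $\bu_k$. By Euler's identity,
\[
D\sum_s\nu_s(k)q_s(\bz_k)=\|\bu_k\|^2+\kappa_k\bu_k^\top\bL\bu_k-\langle\nabla_u\Phi_k(\bz_k),\bu_k\rangle\le2R+\sqrt{2R}\,G_k .
\]
With \eqref{feas}, this bounds $M_k$. The other two terms in \eqref{MG} are then bounded using \eqref{grad}.
\end{proof}

\begin{lemma}\label{l:descent}
For each $R$ there are $C$ and $K$ such that, if $k\ge K$ and $U_k\le R$, then
\[
\E[U_{k+1}\mid\cF_k]\le U_k-\tfrac12h_kG_k^2+Ce_k .
\]
\end{lemma}

\begin{proof}
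We have $h_k\kappa_k\le\beta_k=\eta_k\chi_k$, and $h_k\le\eta_k$ for large $k$. Also $\|\bm\zeta_k\|\le CM_k$. Using \eqref{Lap} and \eqref{MP} in \eqref{resc} gives, for large $k$,
\begin{equation}\label{step1}
\|\bz_{k+1}-\bz_k\|\le C\big(\sqrt{\eta_k\beta_k}+\eta_k\tau_k\big)\le k^{-1/3}.
\end{equation}
Using \eqref{MG} instead gives
\begin{equation}\label{step2}
\|\bu_{k+1}-\bu_k\|\le Ch_k(1+G_k),\qquad\|\bt_{k+1}-\bt_k\|\le C\eta_k(1+G_k).
\end{equation}

We first change the point while keeping $\Phi_k$ fixed. By \eqref{step1}, each $\tau_kq_s$ varies by $o(1)$ on the segment $[\bz_k,\bz_{k+1}]$. By \eqref{elem}, $\log\ell$ and $\log\phi$ are $1$-Lipschitz. So $\ell(\tau_kq_s)$ and $\phi(\tau_kq_s)$ vary by at most a factor of two on this segment. There $\nabla P_k$ has Lipschitz constant at most $C\tau_kM_k\le C\tau_k^2$. The first-order Taylor remainder of $\Phi_k$ is therefore at most
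\[
C(\tau_k^2+\kappa_k)\|\bu_{k+1}-\bu_k\|^2+C(\tau_k^2+\chi_k)\|\bt_{k+1}-\bt_k\|^2
\le C(\tau_k^2\eta_k+\beta_k)\eta_k(1+G_k^2).
\]
The linear term has conditional mean $-h_k\|\nabla_u\Phi_k\|^2-\eta_k\|\nabla_\theta\Phi_k\|^2\le-h_kG_k^2$. Thus
\begin{equation}\label{fixed}
\E[\Phi_k(\bz_{k+1})\mid\cF_k]\le U_k-h_kG_k^2+Ce_k(1+G_k^2).
\end{equation}

We next bound $\Phi_{k+1}-\Phi_k$ at $\bz_{k+1}$. By \eqref{MG} and \eqref{step2}, $\|\kappa_k\bL\bu_{k+1}\|\le C(1+G_k)$. Since $\by^\top\bL\by\le\|\bL\by\|^2/\lambda_2$,
\[
(\kappa_{k+1}-\kappa_k)\,\bu_{k+1}^\top\bL\bu_{k+1}\le C\frac{(\kappa_{k+1}-\kappa_k)_+}{\kappa_k^2}(1+G_k^2).
\]
The same argument applies to $\chi_k$ and $\bt_{k+1}$.

For the loss term, let $q=q_s(\bz_{k+1})$. By \eqref{step1}, it satisfies \eqref{feas} with a larger $C$. From \eqref{elem}, $(\log\ell)'(t)\le-e^t\phi(t)\le-1+e^{-t}$. Lemma~\ref{l:scales} and the bound $qe^{-\tau_kq}\le1/\tau_k$ give
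\[
\log\frac{\mu_{k+1}\ell(\tau_{k+1}q)}{\mu_k\ell(\tau_kq)}
\le d_k(1-q)+d_kqe^{-\tau_kq}+Ch_k\le Ch_k\log\tau_k .
\]
The right side tends to zero. By \eqref{MP} and \eqref{MG}, it follows that
\[
P_{k+1}(\bz_{k+1})-P_k(\bz_{k+1})\le Ch_k(\log\tau_k)P_k(\bz_k)\le Ch_k\frac{\log\tau_k}{\tau_k}(1+G_k).
\]
Altogether $\Phi_{k+1}(\bz_{k+1})-\Phi_k(\bz_{k+1})\le Ce_k(1+G_k^2)$. Add this to \eqref{fixed} and use $e_k=o(h_k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:pot}}

Put $R=(r+1)/\epsilon$. Take $C$ and $K$ from Lemma~\ref{l:descent}, and enlarge $K$ so that $C\sum_{l\ge K}e_l\le1$. Start the process $U_k+C\sum_{l\ge k}e_l$ at the first $k\ge K$ with $U_k\le r$, and stop it when $U_k$ first exceeds $R$. It is a nonnegative supermartingale with initial value at most $r+1$. By the maximal inequality, it is stopped with probability at most $\epsilon$. This proves (b).

By (b), $\PP(\liminf U_k<r,\ \limsup U_k=\infty)=0$ for every $r$. So $U_k$ is a.s.\ bounded on $\cT$. For each integer $R$, apply the theorem of~\cite{RS} to the inequality of Lemma~\ref{l:descent}, starting at $K(R)$ and stopping when $U_k>R$. This gives (a) on $\{\sup_kU_k\le R\}$, and a union over $R$ completes the proof.

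\subsection{Proof of Theorem~\ref{t:kkt}}

By Theorem~\ref{t:pot}, we may fix $R$ and work on $\{\sup_kU_k\le R\}$.

(a) We have $\|\bu_k\|^2\le2R$, and \eqref{feas} handles the margin constraints. By \eqref{Lap}, $\bL\bu_k\to0$ if $\kappa=\infty$, and $\bL\bt_k\to0$ if $\chi=\infty$.

(b) Along $k\notin\cN$, the vector \eqref{grad} tends to zero and $M_k$ is bounded by \eqref{MG}. Consider either block of \eqref{grad}. If its weight tends to zero, so does its Laplacian term, by \eqref{Lap}. If the weight has a positive finite limit, the corresponding vector $\bL\bu_k$ or $\bL\bt_k$ is bounded, and the weight may be replaced by its limit. If the weight diverges, we sum over the agents. This gives the first two conditions in \eqref{kkt}.

For the third condition, $q_s(\bz_k)$ is bounded and at least $1-o(1)$. Whenever $q_s(\bz_k)\ge1+\epsilon$, Lemma~\ref{l:scales}(b) gives $\nu_s(k)\le C\tau_k^2e^{-\epsilon\tau_k}$. Hence $\nu_s(k)(q_s(\bz_k)-1)\to0$ along $k\notin\cN$.

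(c) Since $\chi=\infty$ implies $\kappa=\infty$, part (a) gives $\tilde\bz_k\to0$ in both cases. The gradients of the $q_s$ are bounded for bounded $u$. So \eqref{feas} yields $q_s(w_i(k))\ge(1-o(1))\tau_k$ for every agent $i$ and every $s\in S$. Now use $\ell(t)\le e^{-t}$.

(d) By \eqref{MP}, the martingale $\sum_kh_k\bm\zeta_k\mathbf 1\{U_k\le R\}$ has increments of size $O(h_k\tau_k)=O(1/k)$, so it converges a.s. Moreover,
\[
\sum_{k\in\cN}h_kG_k\le\sum_{k\in\cN}h_k(1+G_k^2)<\infty .
\]
Let $k'$ be the first index at least $k$ that lies outside $\cN$. By \eqref{resc}, $\bu_{k'}-\bu_k\to0$. Thus every limit point is also a limit point along $k\notin\cN$. Pass to a subsequence on which the multipliers converge, and use (a) and (b).

\subsection{Proof of Theorem~\ref{t:entry}}

Fix $k_1$ such that $\beta_k\lambda_n\le1/2$ for $k\ge k_1$. For these $k$, and every $\bc$ with $\bL\bc=0$,
\begin{align}
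\|\tilde\bw_{k+1}\|&\le(1-\lambda_2\beta_k)\|\tilde\bw_k\|+\alpha_k\|\bg_k\|,\label{contr}\\
\|\bw_{k+1}-\bc\|^2&\le\|\bw_k-\bc\|^2-\beta_k\bw_k^\top\bL\bw_k-2\alpha_k\langle\bg_k,\bw_k-\bc\rangle+2\alpha_k^2\|\bg_k\|^2.\label{fejer}
\end{align}
Both inequalities also hold for the block $\bv$ alone. Note that
\begin{equation}\label{Uw}
U_k=\tfrac12\|\bu_k\|^2+\tfrac12\chi_k\bw_k^\top\bL\bw_k+P_k(\bz_k).
\end{equation}

\emph{Part (a).} Since $\chi>0$, we have $\kappa=\infty$. On $\cT$, Theorem~\ref{t:kkt}(a) and the bound $|q_s(\bz)|\le C\|\bu\|^D$ give \eqref{late}.

Conversely, assume the first two conditions of \eqref{late}. In this part, constants may depend on the run. Put
\[
Y_k=\alpha_k\|\bv_k\|^D\sum_s\pi_s\xi_s(k)\phi(q_s(\bw_k)),\qquad
\hat Y_k=\E[Y_k\mid\cF_k]=\eta_k\|\bu_k\|^DM_k .
\]
For large $k$, homogeneity gives $\alpha_k\|\bg_k\|\le CY_k$ and $\|\bg_k\|\le e^{-c\|\bv_k\|^D}$ for some $c>0$. Also $\hat Y_k\to0$. If $\alpha_k=O(\beta_k)$, then $\sum_k\beta_k=\infty$ and \eqref{contr} gives $\tilde\bw_k\to0$. This proves the last assertion of (a).

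Now assume all three conditions. For $k\ge k_1$ we have $\|\bv_{k+1}\|\le\|\bv_k\|+\alpha_k\|\bg_k\|$. The added term is bounded, and it is at most $\alpha_ke^{-2\tau_k}$ when $k$ is large and $c\|\bv_k\|^D\ge2\tau_k$. Since $\sum_k\alpha_ke^{-2\tau_k}<\infty$, we get $\|\bv_k\|\le C\rho_k$.

Euler's identity and the third condition give, for large $k$,
\[
\langle\nabla_vq_s(\bw_k),\bar\bv_k\rangle\ge Dq_s(\bw_k)-C\|\bv_k\|^{D-1}\|\tilde\bv_k\|\ge c'\|\bv_k\|^D
\]
with $c'>0$. Hence $\|\bar\bv_{k+1}\|^2\ge\|\bar\bv_k\|^2+2c'Y_k$, and so $\sum_{k<K}Y_k\le C\rho_K^2$. By \eqref{contr}, the same bound holds for $\sum_{k<K}\beta_k\|\tilde\bw_k\|$.

It also holds for $\sum_{k<K}\hat Y_k$. Indeed, $Y_k\le\bar\xi\hat Y_k$, and $e^{-y}\le1-y/2$ on $[0,1]$. Therefore
\[
\exp\Big(\sum_{k<K}\big(\tfrac12\hat Y_k-Y_k\big)\mathbf 1\{\bar\xi\hat Y_k\le1\}\Big)
\]
is a nonnegative supermartingale and is a.s.\ bounded, and on our event the indicator eventually equals one. We have shown that
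\[
\sum_{k<K}\eta_k\big(\|\bu_k\|^DM_k+\chi_k\|\tilde\bw_k\|\big)\le C\rho_K^2\le C'\sum_{k<K}\eta_k .
\]
The bracket is thus bounded along a subsequence. Along it, $\chi_k\bw_k^\top\bL\bw_k\le C/\chi_k$ is bounded. Since the margins are positive, \eqref{elem} also gives $P_k(\bz_k)\le2M_k/\tau_k=2\|\bu_k\|^DM_k/\|\bv_k\|^D\to0$. By \eqref{Uw}, $\cT$ occurs.

\emph{Part (b).} Put $T=t^D$, and let $o(1)$ refer to $t\to\infty$. On a ball around $\bw_0$ whose radius is independent of $t\ge1$, all margins are at least $3T/4$. There $\|\bg_k\|\le CTe^{-3T/4}$. As long as $\tau_k\le T/2$, we have $A_{k+1}\le Ce^{T/2}$. The maps $I-\beta_k\bL$ fix $\bw_0$ and are nonexpansive for $k\ge k_1$. By induction, the iterates stay in the ball throughout this period, and
\[
\|\bw_{k+1}-\bw_0\|\le C\sum_{l\le k}\alpha_l\|\bg_l\|\le CTe^{-T/4}.
\]
Summing \eqref{fejer} with $\bc=\bw_0$, from $k_1$ to the end of the period, gives $\sum\eta_k\chi_k\bw_k^\top\bL\bw_k=o(1)$. The sum of $\eta_k$ over $\{k:T/4\le\tau_k\le T/2\}$ tends to infinity. So $\chi_k\bw_k^\top\bL\bw_k=o(1)$ for some $k$ in this set. At that index,
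\[
P_k(\bz_k)\le CTe^{-T/4},\qquad\|\bu_k\|^2\le16n\|v^0\|^2+o(1).
\]
Hence $U_k\le8n\|v^0\|^2+1$ for large $t$. The smallest index in the set tends to infinity with $t$, so Theorem~\ref{t:pot}(b) applies.

\emph{Part (c).} We use the comparator argument for the logistic loss, as in~\cite{JiWidth}, with the shift used for large step-sizes in~\cite{Wu}. With a view to (d), let $q_s(v,\theta)=\langle v,\psi_s(\theta)\rangle$ with bounded $\psi_s$. Fix a large horizon $K'$, and suppose that a fixed vector $v^*$ satisfies, on every run,
\begin{equation}\label{sep}
\langle v^*,\psi_s(\theta_i(k))\rangle\ge1\quad(s\in S_i,\ 1\le i\le n),\qquad\chi_k\bt_k^\top\bL\bt_k\le1,\qquad k\le K'.
\end{equation}
For linear classifiers on separable data, this holds for every $K'$.

Let $b_s(k)=\alpha_k\pi_s\xi_s(k)\phi(q_s(\bw_k))$. These numbers are bounded, so the $v$-block of $\alpha_k\bg_k$ has squared norm at most $C_0\sum_sb_s(k)$. Apply \eqref{fejer} to $\bv$, with $\bc$ the stack of $n$ copies of $(2\tau_{K'}+C_0)v^*$. Its last two terms are at most
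\[
2\sum_sb_s(k)\big(q_s(\bw_k)-2\tau_{K'}\big)\le-2\tau_{K'}\sum_sb_s(k)+C\alpha_ke^{-\tau_{K'}},
\]
because $\phi(t)(t-\tau)\le e^{-\tau}$. Summation yields
\[
\max_{k_1\le k\le K'}\|\bv_k\|^2+\sum_{k_1\le k<K'}\Big(\beta_k\bv_k^\top\bL\bv_k+\tau_{K'}\sum_sb_s(k)\Big)\le C\tau_{K'}^2 .
\]
Since $D=1$, we have $\beta_k\bv_k^\top\bL\bv_k=\tau_kd_k\kappa_k\bu_k^\top\bL\bu_k$ and $\E[\sum_sb_s(k)\mid\cF_k]=d_kM_k$. For large $K'$, the $d_k$ sum to at least $\tau_{K'}/3$ over $\{k<K':\tau_k\ge\tau_{K'}/2\}$. Hence some $k$ in this set satisfies
\[
\E\big[\|\bu_k\|^2+\kappa_k\bu_k^\top\bL\bu_k+M_k\big]\le C_1,
\]
where $C_1$ does not depend on $K'$. With probability at least $1-\epsilon$, the bracket is at most $C_1/\epsilon$. For large $K'$, this bound on $M_k$ forces all margins to be positive, so $P_k(\bz_k)\le2M_k/\tau_k$. Then $U_k\le C_1/\epsilon+1$. Choose $K'$ large enough for Theorem~\ref{t:pot}(b) to apply with $r=C_1/\epsilon+1$. We obtain $\PP(\cT)\ge1-2\epsilon$, and (c) follows.

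\emph{Part (d).} For distinct inputs $x_l$, the functions $\vartheta\mapsto\sigma(\vartheta^\top(1,x_l))$ are linearly independent. To see this, take a direction on which the $x_l$ have distinct projections, and let the slope tend to infinity. Varying the threshold then gives a triangular system. The Gram matrix of these functions under the Gaussian law is therefore positive definite. By the law of large numbers, with probability tending to one, the smallest eigenvalue of the Gram matrix of the initial features is at least a constant times $H$. On this event, minimum-norm interpolation gives an output layer of norm $O(H^{-1/2})$ with all margins equal to $2$. Condition on such an initialization.

Change variables to $w'=\sqrt H\,w$. The recursion becomes \eqref{alg} with step-size $\alpha_k$. The quantity $U_k$ is multiplied by $H$, so $\cT$ is unchanged. In the new variables, the features $\psi_s$ have norm at most $\sqrt2$, and their first and second derivatives have operator norm $O(1/H)$. The interpolating output layer $v^*$ has norm $O(1)$. Thus the constants in (c) and in Theorem~\ref{t:pot}(b) do not depend on $H$, and neither does $K'$.

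Up to time $K'$, the output layers are bounded uniformly in $H$, and $\|\bt'_k-\bt'_0\|=O(1/H)$. So \eqref{sep} holds for large $H$. The argument in (c) then gives conditional probability at least $1-2\epsilon$ to $\cT$, which proves (d).

\subsection{Proof of Theorem~\ref{t:forget}}

We first prove a fact about the unscaled inputs. For each $\delta>0$ there is $\delta'>0$ with the following property. If an affine function $p$ satisfies $\sigma'(p(x))\le\delta'$ at some data point $x$, then
\begin{equation}\label{geom}
|\sigma(p(x_l^+))-\sigma(p(x_l^-))|\le\delta\quad\text{for all but at most $J$ indices $l$.}
\end{equation}
Suppose not. Then there are affine functions $p_m$ whose coefficient norms $\|p_m\|$ diverge, and which violate the inequality at the same $J+1$ indices. Along a subsequence, $p_m/\|p_m\|$ tends to a nonzero affine function. Its zero set is empty or a hyperplane, so it misses one of these $J+1$ segments. At both ends of that segment, $\sigma\circ p_m$ has the same limit, $0$ or $1$. This is a contradiction.

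We treat (a) and (b) together, on $\cT\cap\{U_\infty\le R\}$. For (a), set $Q=1$ and take a union over integers $R$ at the end. Let $k\notin\cN$ be large, so that $\|\bu_k\|\le W:=\sqrt{2R+2}$ and $q_s(\bz_k)\ge1/2$ for all $s$. We consider the positive class; the negative class is symmetric.

We begin by finding a multiplier that is bounded away from zero. Let $M^+$ be the sum of the multipliers of the positive samples. By \eqref{grad},
\[
\bu_k=(I+\kappa_k\bL)^{-1}\Big(\sum_s\nu_s(k)\nabla_uq_s(\bz_k)+\nabla_u\Phi_k(\bz_k)\Big).
\]
The matrix $(I+\kappa_k\bL)^{-1}$ has nonnegative entries and unit row sums. The entries of $\nabla_uq_s$ lie in $[0,1]$ for positive samples and in $[-1,0]$ for negative samples. So every entry of $\bu_k$ is at most $M^++G_k$, and the margin of a positive sample is at most $(H+1)(M^++G_k)$. Since $G_k\to0$, there are a positive agent $i$ and a sample $s\in S_i$ with
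\[
\nu_s(k)\ge c_0:=\frac1{4(H+1)|S|}.
\]

Let $p_j$ be the input to hidden unit $j$ of agent $i$, viewed as an affine function of the unscaled data point. Let $u_{ij}$ be its rescaled output weight. In case (a), consider the entry of \eqref{grad} for the bias of this unit. In case (b), consider the entry for its weight on the first input coordinate. Each sample $s'\in S_i$ contributes $-\nu_{s'}(k)u_{ij}\sigma'(p_j(x_{s'}))$ times a factor of at least $Q$. All these terms have the same sign, because the agent holds one class. Keeping only the term of $s$ and using \eqref{Lap}, we obtain
\begin{equation}\label{sat}
|u_{ij}|\,\sigma'(p_j(x_s))\le\frac{G_k+\sqrt{2\lambda_n\chi_kU_k}}{c_0Q}\le\frac{\sqrt{2\lambda_n\chi R}+o(1)}{c_0Q},\qquad1\le j\le H .
\end{equation}

Take $\delta=1/(4HW)$ and the corresponding $\delta'$. Neither depends on $Q$. The right side of \eqref{sat} is eventually at most $\delta'/(4H)$ if $\chi=0$. The same is true for finite $\chi$ once $Q$ exceeds a deterministic $Q_0$. Then each unit either has $|u_{ij}|\le1/(4H)$ or satisfies \eqref{geom}.

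Outside a set of at most $JH$ indices $l$, each unit therefore contributes at most $1/(4H)$ to the difference between the rescaled scores of agent $i$ at $x_l^+$ and $x_l^-$. The score at $x_l^+$ is at least $1/2$, since the agent holds this sample. So the score at $x_l^-$ is at least $1/4$, and $x_l^-$ is misclassified.

\subsection{Proof of Theorem~\ref{t:main}}

By \eqref{limits}, condition \eqref{threshold} says that $\chi=\infty$. Part (a) is thus Theorem~\ref{t:kkt}(c).

For (b), consider the planar curve $\sigma(x_2)=\sigma(x_1)/2$ with $2\le x_1\le3$. It is the graph of the strictly concave function $x_2=-\log(1+2e^{-x_1})$. Choose $N$ distinct points on it; no three are collinear. Move each point up and down by a small amount to obtain $x_l^+$ and $x_l^-$. Non-collinearity is an open condition, so for a small enough displacement no line meets three of the segments. Thus $J=2$. Give the positive class to one agent and the negative class to all the others.

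The score $\sigma(x_2)-\sigma(x_1)/2$ classifies these data correctly. Multiply it by a constant and add $H-2$ units with zero output weights. This gives a net $(v^0,\theta^0)$ with all margins at least $1$. If the inputs are multiplied by $Q$, dividing the input weights by $Q$ preserves these margins and leaves $v^0$ unchanged.

Set $R=(8n\|v^0\|^2+2)/\epsilon$, and choose $Q$ by Theorem~\ref{t:forget}(b). For the scaled data, choose $t$ by Theorem~\ref{t:entry}(b). With probability at least $1-\epsilon$, the event $\cT$ occurs and $U_\infty\le R$. Theorem~\ref{t:forget}(b) now gives the claim.

\end{document}
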